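\documentclass[10pt]{amsart}

\usepackage{enumerate,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{main_result}{Theorem \ref{main_result}}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title{The Computing Power of a Single Nonlinear Node with Delay Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine when one noisy nonlinear node with one delay line of length $N$ is a general purpose computer with memory proportional to $N$. The hardware is fixed, and a task enters only through the input mask, the initial state and the readout. If the nonlinearity is not injective, the loop gain exceeds $1$, and the node has any inertia at all, then the reservoir runs every automaton with $2^{cN}$ states on inputs of unlimited length, with a linear readout. Each of the three conditions is necessary. In particular, an injective node such as $\tanh$ is limited to $O(\sqrt{N\log N})$ bits, whatever the gain, mask and readout. The results hold in discrete time and for the delay differential equation.
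\end{abstract}

\section{Introduction}

Delay line reservoirs rest on the idea that a single node, used at many different times, can replace a whole network~\cite{appeltant,paquot,brunner}. DiMarco~\cite{dimarco} asked for a rigorous account of how well such a device separates classes of inputs. He bounded the separation from above at small gain and noted the difficulty of bounding it from below. He also argued that the nonlinearity should be injective, since a periodic one can confuse different inputs. Later analyses treat the neighborhood of a stable equilibrium~\cite{ghlo}, or bound the separation of linear delay reservoirs~\cite{clabaut}. Universal approximation theorems such as~\cite{go,lft} concern tasks with fading memory, which excludes even the parity of a bit stream.

We ask which classes can be kept separated for all time in the presence of noise. The \emph{working memory} $B_\delta(N)$ is the largest $b$ such that a reservoir with delay $N$ and noise level $\delta$ can be made to track any automaton with $2^b$ states (Definition~\ref{memory}). Below, $f$ is the nonlinearity, $\alpha$ is the feedback gain, and $\lambda$ is the inertia of the node.

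\begin{main_result}
Let $f$ be real analytic, with $|f|\leq 1$ and $L=\sup|f'|<\infty$. In discrete or continuous time, and for each fixed $\delta>0$:
\begin{enumerate}[\upshape(a)]
\item if $\alpha L\leq 1$, then $B_\delta(N)=0$;
\item if $\lambda=0$, then $B_\delta(N)=O(1)$;
\item if $f$ is injective, then $B_\delta(N)=O(\sqrt{N\log N})$;
\item in all other cases $B_\delta(N)=\Theta(N)$, provided $\delta$ is small enough.
\end{enumerate}
\end{main_result}

For these tasks the advice about injectivity is therefore reversed. The Ikeda nonlinearity $\sin$ gives a computer of the largest possible order of size as soon as $\alpha>1$, and $\tanh$ never does.

Section~\ref{lower} contains the construction for (d). It is efficient: one layer of local logic gates, acting on $cN$ bits at once, costs a bounded number of round trips. The closest earlier results put the program into the feedback. Stelzer et al.~\cite{stelzer} fold a network into one neuron by means of many delay loops with modulated strengths. Magen, Joshi and Vardi~\cite{magen} simulate circuits by one neuron with freely chosen weights on its past outputs. Maass, Joshi and Sontag~\cite{mjs} add trained feedback to a network. Here there is one loop, and its gain is a given constant. Optimized masks were studied in~\cite{hermans}, and the storage of patterns in a delay loop goes back at least to~\cite{aida}. Working memory asks that the stored bits can also be processed arbitrarily.

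Section~\ref{upper} contains the upper bounds. The proof of (c) starts from the decay of sign changes in monotone cyclic systems~\cite{mps} and its description by braids~\cite{gvv}. We show that tracking permutations forces the states to form a power of the full twist, and then bound the number of strands of such a braid. A related limitation is known for monotone Boolean circuits of constant width on a cylinder~\cite{hmv}. In our setting the width grows and the values are not Boolean.

\section{Preliminaries}

\subsection{Notation and definitions}

Time runs over $\mathbb Z$ or $\mathbb R$. In discrete time, intervals are sets of integers and integrals are sums. Throughout, $f$ is as in Theorem~\ref{main_result}, $\alpha,\beta>0$, $0<\delta\leq1$, and $N\geq2$ is an integer. The normalization $|f|\leq1$ can be arranged for any bounded $f$ by rescaling $x$.

\begin{definition}\label{reservoir}
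The \emph{reservoir} with input $u$ and noise $\xi$, where $|\xi|\leq\delta$, is one of the equations
\begin{align*}
x(t)&=\lambda x(t-1)+(1-\lambda)\big[f(\alpha x(t-N)+\beta u(t))+\xi(t)\big], &&0\leq\lambda<1,\\
\dot x(t)&=\log(1/\lambda)\big[-x(t)+f(\alpha x(t-N)+\beta u(t))+\xi(t)\big], &&0<\lambda<1.
\end{align*}
Its \emph{state} at time $t$ is the function $j\mapsto x(t-N+j)$ on $[0,N)$.
\end{definition}

The first equation with $\lambda=0$ and $\xi=0$ is the model of~\cite{dimarco}. The second is the standard model of the hardware. Inputs and noise are bounded and measurable. Initial states are bounded by $2$, and in continuous time they extend continuously to $[0,N]$. Hence $|x|\leq2$ always.

Let $h$ be the probability density on $[0,\infty)$ proportional to $\lambda^t$, and put $Hv=h*v$. Both equations say that $x$ is the response of the filter $H$ to the \emph{source} $f(\cdots)+\xi$. If $z$ is a response to a source $v$ from time $s$ on, then
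\begin{equation}\label{average}
z(t)=\int_{[s,t]}h(t-t')v(t')\,dt'+z(s^-)\int_{t'<s}h(t-t')\,dt' .
\end{equation}
Here $z(s^-)$ is the last value before time $s$. Thus $z(t)$ is a weighted average in which $z(s^-)$ has weight at most $\lambda^{t-s}$.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\ \hline\hline
$N$, $T$ & delay, clock period\\ \hline
$\alpha$, $\beta$ & feedback gain, input gain\\ \hline
$\lambda$, $\delta$ & inertia, noise level\\ \hline
$B_\delta(N)$ & working memory in bits\\ \hline
\end{tabular}
\end{center}

\subsection{Masks and tasks}

An \emph{automaton} is a finite set of states, one of them initial, on which each letter of a finite alphabet acts as a map. A \emph{program} for the reservoir consists of an initial state, an integer clock period $T\geq1$, and a mask $m_a:[0,T)\to\mathbb R$ for each letter $a$. A word $w=a_1a_2\cdots a_k$ is presented as the input $u((i-1)T+t)=m_{a_i}(t)$. Let $\mathcal X(w)$ be the set of reservoir states at time $kT$, over all admissible noise.

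\begin{definition}\label{memory}
A program \emph{tracks} an automaton if
\[
\|X-X'\|_\infty>\delta\qquad\text{for all }X\in\mathcal X(w),\ X'\in\mathcal X(w')
\]
whenever $w$ and $w'$ lead to different states of the automaton. The \emph{working memory} $B_\delta(N)$ is the largest integer $b\geq0$ such that every automaton with at most $2^b$ states is tracked by some program.
\end{definition}

No readout appears in this definition, so the upper bounds apply to all readouts. The construction will use a linear one.

To measure speed we use \emph{line circuits} on $\{0,1\}^b$. A layer of such a circuit applies maps $\{0,1\}^2\to\{0,1\}^2$ to some disjoint pairs of adjacent bits. The pairs are fixed, while the maps may depend on the current letter. The depth is the number of layers.

\section{A lower bound on working memory}\label{lower}

In this section $\lambda>0$, $\alpha L>1$, and $f$ is not injective. The idea is to carry bits as small pulses in the delay line. Inertia spreads neighboring pulses into each other and so adds them. An extremum of $f$ raises a pulse to a power, and the gain makes up for the losses.

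For a $T$-periodic function $p$, let $\bar x=H(f\circ p)$, and apply the input
\begin{equation}\label{input}
\beta u(t)=p(t)-\alpha\bar x(t-N)+\alpha e(t).
\end{equation}
Then $z=x-\bar x$ is the response to the source
\[
v(t)=f\big(p(t)+\alpha\zeta\big)-f(p(t))+\xi(t),\qquad \zeta=z(t-N)+e(t).
\]
Call $d=\alpha f'(p(t))$ the \emph{gain} at time $t$, so that $v=d\zeta+O(\zeta^2)+\xi$. We use three kinds of values of $p(t)$.
\begin{itemize}
\item Since $\alpha L>1$, some value has a gain $g$ with $|g|>1$.
\item Since $f$ is analytic, nonconstant and not injective, it has a strict local extremum. There $v=c_*\zeta^r+O(\zeta^{r+1})+\xi$, with $c_*\neq0$ and $r\geq2$ even. At this value we call the node \emph{idle}.
\item Near the extremum, the gain takes every value in some interval $[-g_0,g_0]$, $g_0>0$.
\end{itemize}

Put $\chi=H\mathbf 1_{[0,1)}$, $\psi=H(\chi^r)$ and $\kappa=\int_{[0,1)}\psi>0$. Note that $0\leq\chi,\psi\leq1$. Let $C_0=5^r/\kappa+2$, and fix $A>0$ with $|c_*|(gA)^r\kappa\geq1/g_0$.

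Let $\nu$ and $\sigma^2>0$ be the mean and variance of $h$. We will choose a large number $\omega$, and then a large odd integer $M$. Set
\[
J=\lceil M\nu\rceil,\quad W=2\lceil\omega\sigma\sqrt M\,\rceil,\quad J_\pm=J\pm W/2,\quad D=M^2,\quad G=\frac{e^{-\omega^2/2}}{\sigma\sqrt{2\pi M}},
\]
and define $\eta>0$ and $\delta_0$ by
\begin{equation}\label{eta}
g^{M-1}G\,\eta^r=A\eta,\qquad \delta_0=\eta^{2r}.
\end{equation}
Then $\eta$ is exponentially small in $M$, $|g|^M\eta^r=O(\sqrt M\eta)$, and $\lambda^{D/2}$ is smaller than every exponential in $M$. None of these quantities depends on $N$.

Estimates below refer to $M\to\infty$ with $\omega$ fixed, and they are uniform in all other data. The letter $E$ stands for any quantity bounded by $Ce^{-4\omega^2}$ for large $M$, where $C$ does not depend on $\omega$. In particular, $E$ absorbs terms $o(1)$.

\begin{definition}
Let $N\geq 3D$. The \emph{cells} are the intervals $I_i=[j_i,j_i+1)$, where $j_i=D+iW$ and $1\leq i\leq k=\lfloor(N-2D)/W\rfloor-1$. The line \emph{holds} $y\in\mathbb R^k$ if the last $N$ time units of $z$, regarded as a function on $[0,N)$, have the form
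\[
\eta^r(H\phi+\rho),\qquad |\rho|\leq1/M,
\]
where $\phi$ is supported on the cells, $|\phi|\leq C_0$, and $\int_{I_i}\phi=y_i$. We put $y_0=y_{k+1}=0$.
\end{definition}

Since $\lambda^W\to0$ and $W/M\to0$, the values held can be read linearly:
\begin{equation}\label{readout}
\eta^{-r}\int_{[j_i,j_i+W)}z=y_i+o(1).
\end{equation}

\begin{fact}\label{spread}
For $\phi$ as above and $j\in I_i$, we have $(H^M\phi)(J_\pm+j)=G\,(y_i+y_{i\pm1}+E)$.
\end{fact}

\begin{proof}
The kernel $h_M$ of $H^M$ is a negative binomial or gamma density. By the local limit theorem, uniformly for $|t|\leq1$,
\[
h_M(J\pm W/2+t)\sim G,\qquad h_M(J\pm3W/2+t)\sim e^{-4\omega^2}G .
\]
The first estimate gives the contribution of the cells $i$ and $i\pm1$. Since $h_M$ is log-concave, its values at $J\pm 3W/2+t,\ J\pm5W/2+t,\dots$ decrease at least geometrically, with ratio $e^{-4\omega^2}+o(1)$. So the other cells contribute $GE$ in total.
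\end{proof}

The next lemma performs one \emph{stage} of computation in all cells at once.

\begin{lemma}\label{stage}
Given $\varepsilon>0$, the following holds if $\omega$ and then $M$ are large enough, and $\delta\leq\delta_0$. Choose one sign $\pm$, and for each cell choose a polynomial
\[
P_i(s)=a_i\big((s+\theta_i)^r+b_i\big),\qquad |a_i|,|b_i|,|\theta_i|\leq1 .
\]
There are functions $p$ and $e$, on an interval of length $(M+2)N+J_\pm$, with the following property. If the line holds $y$ at the start and all $|y_i|\leq2$, then at the end it holds some $y'$ with
\[
|y_i'-P_i(y_i+y_{i\pm1})|\leq\varepsilon\qquad\text{for all }i .
\]
The function $p$ does not depend on the $b_i$ or $\theta_i$.
\end{lemma}

\begin{proof}
Start at time $N$, so that $z=\eta^r(H\phi+\rho)$ on $[0,N)$. Put $t_1=MN+J_\pm$, and note that $0<J_\pm<D$. For $l=0,1,2,3$ and $j\in[0,N)$, write $z_l(j)=z(t_1+(l-1)N+j)$. Let $s_i=y_i+y_{i\pm1}+\theta_i$, so that $|s_i|\leq5$. We treat four time intervals in turn, using \eqref{average} on each.

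\begin{enumerate}[(I)]
\item \emph{Amplify and add: $N\leq t<t_1$.} Use the gain $g$ throughout, and $e=0$. The linearized equation, started from $\eta^rH\phi$, has the solution
\[
\tilde z(t)=\eta^r\sum_{n\geq0}g^n(H^{n+1}\phi)(t-nN).
\]
It is $O(|g|^n\eta^r)$ for $t<(n+1)N$. Let $\gamma_n$ be the supremum of $|z-\tilde z|$ for $0\leq t<\min\{(n+1)N,t_1\}$. Then $\gamma_0\leq\eta^r/M$, and as long as $\gamma_{n-1}\leq|g|^{n-1}\eta^r$,
\[
\gamma_n\leq|g|\gamma_{n-1}+O(|g|^{2n}\eta^{2r})+\delta_0 .
\]
Divide by $|g|^n\eta^r$ and sum. By induction, for $n\leq M$,
\[
\gamma_n/(|g|^n\eta^r)\leq 1/M+O(\sqrt M\eta)\leq2/M .
\]
Hence $z_0=O(\sqrt M\eta)$ everywhere, and $z-\tilde z=o(\eta)$.

Now evaluate $\tilde z$ at $t=(M-1)N+J_\pm+j$ with $j\in I_i$. The terms with $n\geq M$ vanish, because $J_\pm+j<N$. In the terms with $n<M-1$, the argument exceeds every point of the support of $\phi$ by at least $D$. By Chernoff's bound these terms total $O(C^M\lambda^{D/2})=o(\eta)$. The term $n=M-1$ is given by Fact~\ref{spread} and \eqref{eta}. Therefore
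\[
z_0=A\eta\,(y_i+y_{i\pm1}+E)\quad\text{on }I_i .
\]

\item \emph{Select: $t=t_1+j$, $0\leq j<N$.} On $I_i$ use the gain $g$ and $e=A\eta\theta_i$. Elsewhere let the node be idle, with $e=0$. The source is $gA\eta(s_i+E)$ on $I_i$, and $O(M\eta^2)$ off the cells. The preceding interval contributes $O(\sqrt M\eta\lambda^j)$. So $z_1=O(\sqrt M\eta)$ everywhere, $z_1=O(M\eta^2)$ on $[N-D/2,N)$, and
\[
z_1(j)=gA\eta\,\big(s_i\,\chi(j-j_i)+E\big)\quad\text{on }[j_i-W/2,\,j_i+1).
\]

\item \emph{Take powers: $t=t_1+N+j$.} Let the node be idle throughout, with $e=0$. The source is $c_*z_1^r+O(z_1^{r+1})+\xi$. This is $O(M^{r/2}\eta^r)$ everywhere and $O(M^r\eta^{2r})$ on $[N-D/2,N)$. The preceding interval contributes $O(M\eta^2\lambda^j)$. So $z_2=O(M\eta^2)$ everywhere, and $z_2(N^-)=O(M^r\eta^{2r})$. On $I_i$, the times before $j_i-W/2$ contribute $O(M^{r/2}\eta^r\lambda^{W/2}+\lambda^D)=o(\eta^r)$. Therefore
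\[
z_2(j)=c_*(gA\eta)^r\big(s_i^r\,\psi(j-j_i)+E\big)\quad\text{on }I_i .
\]

\item \emph{Select and weight: $t=t_1+2N+j$.} On $I_i$ use the gain $a_i/(c_*(gA)^r\kappa)$, which lies in $[-g_0,g_0]$, and $e=c_*(gA\eta)^r\kappa b_i$. Elsewhere let the node be idle, with $e=0$. On $I_i$ the source is $\eta^r\phi'$, where
\[
\phi'(j)=a_i\big(s_i^r\,\psi(j-j_i)/\kappa+b_i\big)+E .
\]
Put $\phi'=0$ off the cells. The source off the cells and the contribution of the preceding interval are both $O(M^r\eta^{2r})=o(\eta^r/M)$. Hence $z_3=\eta^r(H\phi'+\rho')$ with $|\rho'|\leq1/M$.
\end{enumerate}
Finally, $|\phi'|\leq5^r/\kappa+1+|E|$ and $\int_{I_i}\phi'=P_i(y_i+y_{i\pm1})+E$. Choose $\omega$ so that these errors are at most $\min\{\varepsilon,1\}$.
\end{proof}

\begin{theorem}\label{construction}
There are $\delta_0,c,C>0$, depending only on $f,\alpha,\lambda$, such that the following holds for $N\geq C$ and $\delta\leq\delta_0$. Every automaton on $\{0,1\}^b$, $b\leq cN$, whose transitions are given by a line circuit of depth $d\geq1$, is tracked by a program with $T\leq CdN$. After every letter, each bit equals a fixed affine function of the reservoir state, up to an error of $1/4$.
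\end{theorem}

\begin{proof}
\begin{enumerate}[(I)]
\item \emph{Gates.} Suppose first that stages are exact and cells hold bits. The polynomials allowed in Lemma~\ref{stage} include
\[
0,\qquad 1-s^r,\qquad 1-(s-1)^r,\qquad\frac{(s-\frac12)^r-2^{-r}}{(3/2)^r-2^{-r}},\qquad s^r+\iota\quad(\iota\in\{0,1\}).
\]
The first makes a cell \emph{blank}, that is, sets it to $0$. The second is NOT, when one of the two cells read is blank. The third is XOR, and the fourth is AND. The last, applied to two blank cells, creates a bit $\iota$. This bit affects only $e$, and we let it depend on the current letter.

\item \emph{Circuits.} XOR with a blank cell makes a copy. So in one stage a bit surrounded by blanks can stay in place, move one cell in the direction determined by the sign, or do both. Two adjacent copies can be moved apart in the next stage. Two bits can be brought into adjacent cells and combined by XOR or AND. Two neighboring bits can be exchanged by the usual three XOR gates (cf.~\cite{goldschlager}). Hence any fixed Boolean circuit can be evaluated in a bounded number of cells and stages.

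Apply this to a circuit that takes two bits and the truth table of a map $\{0,1\}^2\to\{0,1\}^2$, and evaluates the map. The truth table is created from the letter as in (I). Give each bit of the automaton a block of cells of a suitable fixed length. One layer of a line circuit then takes a bounded number of stages. All pairs run the same circuit with the same sequence of signs, and unpaired bits stay in place. At the end of the layer, all cells but those carrying the $b$ bits are blank. There is room for $b\leq cN$ bits, and each stage lasts at most $(M+3)N$.

\item \emph{Errors.} Append to each layer two stages that apply NOT to the $b$ bits and keep the other cells blank. Suppose that at the start of a layer all cells are within $\gamma$ of their intended values. For small $\gamma$ and $\varepsilon$, the errors before the two extra stages are at most $C_1(\gamma+\varepsilon)$. The polynomial $1-(1-s^r)^r$ fixes $0$ and $1$, with derivative zero at both. So the errors after them are at most $C_2((\gamma+\varepsilon)^2+\varepsilon)$. The constants $C_1,C_2$ depend only on $r$. Choose $\gamma\leq1/8$ and then $\varepsilon$ so small that this bound is at most $\gamma$ and all values stay in $[-2,2]$. Then fix $\omega$ and $M$. By induction, the errors are at most $\gamma$ after every layer.

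\item \emph{The program.} Concatenate the stages of the $d$ layers. Their total length $T$ and the function $p$ do not depend on the letter. Extend $p$ periodically, and define the masks by \eqref{input}. Choose the initial state so that the line holds the initial bits. By \eqref{readout}, for large $M$ each bit is read with error at most $1/4$. Reservoir states that encode different bit vectors are therefore at distance at least $\eta^r/(2W)$, which exceeds $\delta_0$. \qedhere
\end{enumerate}
\end{proof}

\begin{corollarytext}
\end{corollarytext}

\begin{fact}\label{linear}
For $\delta\leq\delta_0$ and large $N$, we have $B_\delta(N)\geq cN/2-2$.
\end{fact}

\begin{proof}
Every automaton on $\{0,1\}^b$ is given by a line circuit on $2b+1$ bits: the current state, $b$ output bits initially zero, and a flag. Adjacent exchanges bring any two bits together. For each $s\in\{0,1\}^b$ in turn, set the flag to $1$ and clear it if some state bit differs from $s$. Then OR the flag into those output bits that are $1$ in the successor of $s$ under the current letter. At the end, copy the output to the state and clear the work bits.
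\end{proof}

\begin{remark}
One step of a fixed one-dimensional cellular automaton or Turing machine is a line circuit of bounded depth. So the reservoir simulates it, on a tape of length proportional to $N$, with a bounded number of round trips per step. The masks are designed rather than random, the clock period is longer than the delay, and we have made no attempt to obtain practical constants.
\end{remark}

\section{Separation and injectivity}\label{upper}

For the upper bounds we use the \emph{permutation automaton} on $q\geq5$ states. Its letters are the elements of the alternating group $\mathrm{Alt}_q$, acting in the natural way. This is a standard test of state tracking~\cite{mpsab}. Constants in this section may depend on $f,\alpha,\lambda,\delta$.

\subsection{Rounding}

Noise allows us to replace the reservoir by a finite system, as in~\cite{casey,orponen}. We need to do this without losing monotonicity.

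\begin{fact}\label{rounding}
There are an integer $k_0$ and a set $\Lambda=-\Lambda\subset[-2,2]$ of $K$ points, both independent of $N$, with the following property. Put $n=k_0N$. If a program tracks the permutation automaton, then each letter acts on $\Lambda^n$ by $k_0T$ steps of a recursion
\begin{equation}\label{recursion}
x_j=F_j(x_{j-1},x_{j-n}),
\end{equation}
and some invariant set $R\subset\Lambda^n$ maps onto the $q$ states, compatibly with the action of the letters. Each $F_j$ is nondecreasing in its first variable. If $f$ is monotone, then $F_j$ is monotone in the same sense in its second variable. If $\lambda=0$, then $k_0=1$ and $F_j$ does not depend on its first variable.
\end{fact}

\begin{proof}
Let $\Lambda$ be an evenly spaced grid with endpoints $\pm2$ and mesh at most $(1-\lambda^{1/k_0})\delta$. In discrete time take $k_0=1$, and let the noise round $x(t)$ to the nearest grid point, with ties rounded up.

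In continuous time put $x_j=x(j/k_0)$. For $t\geq0$ the solution has Lipschitz constant $4\log(1/\lambda)$. Once $t\geq N$, choose the noise on the interval between $(j-1)/k_0$ and $j/k_0$ to be
\[
\xi(t)=f(\alpha x_{j-n}+\beta u(t))-f(\alpha x(t-N)+\beta u(t))+\xi_j ,
\]
where the constant $\xi_j$ rounds $x_j$ to the grid. Then $|\xi_j|\leq\delta/2$, and $|\xi|\leq\delta$ if $k_0$ is large. For large $k_0$, two states with the same $n$ samples are also within $\delta$ of each other.

In both cases \eqref{recursion} holds, with $F_j$ as described and depending only on the current letter and the position within it. Let $R$ consist of the vectors of the last $n$ samples that can be reached after a fixed initial word of duration at least $2N+1$, followed by an arbitrary word. By Definition~\ref{memory}, each such vector determines the state of the automaton.
\end{proof}

The reservoir may remember more than the state of the automaton. The next fact deals with this.

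\begin{fact}\label{group}
In Fact~\ref{rounding}, there is a group $\Gamma$ acting transitively on a set $\Omega\subset R$ with $|\Omega|\geq q$. Each element of $\Gamma$ is induced by a word of length divisible by $N$. Whenever $\Gamma$ acts nontrivially on a set of $m$ points, the resulting permutation group is nonabelian and $m\geq q$.
\end{fact}

\begin{proof}
The maps $R\to R$ induced by such words form a finite semigroup, which maps homomorphically onto $\mathrm{Alt}_q$. Let $\Gamma$ be a minimal subsemigroup that still maps onto it. For $s\in\Gamma$, the subsemigroups $s\Gamma$ and $\Gamma s$ do so too, so both equal $\Gamma$. Thus $\Gamma$ is a group. It permutes the image of its identity element, and we let $\Omega$ be an orbit. This orbit maps onto the $q$ states.

By minimality, and since $\mathrm{Alt}_q$ is simple, every proper normal subgroup of $\Gamma$ has trivial image in $\mathrm{Alt}_q$. So every nontrivial quotient of $\Gamma$ maps onto $\mathrm{Alt}_q$. Such a quotient is nonabelian, and if it permutes $m$ points faithfully then $m!\geq q!/2$.
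\end{proof}

\subsection{Injectivity of $f$ and braids}

A \emph{family} is a finite labelled set of distinct cyclic words over $\Lambda$, all indexed by the same cycle of sites. For two members $X,Y$, let $Z(X,Y)$ be the number of cyclic sign changes of $X-Y$, ignoring zeros.

For total orders $\pi,\pi'$ of the labels, let $[\pi,\pi']$ be the positive braid in which the pairs inverted between $\pi$ and $\pi'$ cross once and no other pairs cross. We view it as a path of labelled points in the plane, starting and ending on the real axis. It is standard that
\begin{equation}\label{simple}
[\pi,\pi'][\pi',\pi'']=[\pi,\pi'']\quad\text{if no pair is inverted twice}
\end{equation}
(see~\cite{elrifai}).

A \emph{gallery} for a family is a choice of a total order $\pi_s$ at each site $s$, such that $X$ precedes $Y$ in $\pi_s$ whenever $X_s<Y_s$. The product of the braids $[\pi_s,\pi_{s+1}]$ around the cycle is a loop of labelled configurations. In it each pair $X,Y$ crosses at least $Z(X,Y)$ times. Call the gallery \emph{minimal} if equality holds for all pairs. The \emph{lexicographic} gallery, in which $\pi_s$ compares words by reading cyclically from site $s$, is minimal. We call the pure braid that it defines the \emph{braid of the family}.

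\begin{fact}\label{galleries}
The loops of all minimal galleries of a family are freely homotopic. Deleting a site does not change this homotopy class, provided that the words remain distinct and no $Z(X,Y)$ changes.
\end{fact}

\begin{proof}
In a minimal gallery, let $\pi_s'$ order the words by their values at $s$, breaking ties by $\pi_{s+1}$. No pair is inverted twice in $\pi_s,\pi_s',\pi_{s+1}$. No pair is inverted twice in $\pi_{s-1},\pi_s,\pi_s'$ either, since otherwise replacing $\pi_s$ by $\pi_s'$ would save crossings. By \eqref{simple}, this replacement preserves the homotopy class and minimality. Making it at every site, going backwards twice around the cycle, produces the lexicographic gallery.

For the second statement, drop $\pi_s$ from a minimal gallery. The result is a gallery for the shorter words. It cannot have fewer crossings, since the numbers $Z(X,Y)$ are unchanged. So it is minimal, and \eqref{simple} applies again.
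\end{proof}

We need the following facts from Nielsen--Thurston theory; see~\cite[Theorem 1.1, Lemma 3.1, Sections 2 and 5]{gmw}. The strands of a pure braid $\mathbf b$ on at least two strands fall into at least two blocks. These are the sets enclosed by the outermost curves of the canonical reduction system, together with the remaining single strands. Keeping one strand from each block gives a braid $\hat{\mathbf b}$ that is periodic or pseudo-Anosov. A braid commuting with $\mathbf b$ permutes the blocks, and it does so in the same way as some braid commuting with $\hat{\mathbf b}$. The centralizer of a pseudo-Anosov braid is abelian. A periodic pure braid is a power of the full twist $\Delta^2$.

\begin{lemma}\label{twist}
If $f$ is monotone and the permutation automaton on $q$ states is tracked, then some family of at least $q$ words of length $2n$ has braid $\Delta^{2V}$, for an integer $V\geq0$.
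\end{lemma}

\begin{proof}
Identify $X\in\Omega$ with the cyclic word $(X,X)$ if $f$ is nondecreasing, and with $(X,-X)$ otherwise. Up to rotation of the sites, one step of \eqref{recursion} inserts two sites and then deletes two. In both cases, each inserted value is a nondecreasing function of its two neighbors. So a nonzero inserted entry of $X-Y$ has the sign of one of its neighbors, and insertion does not change $Z(X,Y)$. Deletion cannot increase it.

Now apply a word inducing $\gamma\in\Gamma$. It permutes $\Omega$, so the words stay distinct, and $\sum Z(X,Y)$ ends at its initial value. Hence no $Z(X,Y)$ changes at any step. By Fact~\ref{galleries}, the loop of $\Omega$ is freely homotopic to the same loop relabelled by $\gamma$. The track of the base point in this homotopy is a braid that commutes with the braid $\mathbf b$ of $\Omega$ and has permutation $\gamma^{\pm1}$.

Thus $\Gamma$ permutes the blocks of $\mathbf b$, and it does so transitively. By Fact~\ref{group}, there are at least $q$ blocks and the action on them is nonabelian. So $\hat{\mathbf b}$ is not pseudo-Anosov, and it must be a power of $\Delta^2$. Finally, $\hat{\mathbf b}$ is the braid of a subfamily with one word from each block. It is positive, so the exponent is nonnegative.
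\end{proof}

\begin{lemma}\label{size}
If a family of $m\geq3$ words of length $2n$ has braid $\Delta^{2V}$, then $\log m=O(\sqrt{n\log n})$.
\end{lemma}

\begin{proof}
Every pair crosses $2V$ times, so $Z(X,Y)=2V$ for all pairs. We show that a large family needs $V$ to be large, and also needs $V$ to be small.

\begin{enumerate}[(I)]
\item \emph{A bound in terms of $V$.} Encode $X$ by the $2nK$ bits $\mathbf 1[X_s\geq y]$, where $y\in\Lambda$. Suppose that some $2V+2$ of these bits take all possible patterns on the family. They then belong to different sites. The two alternating patterns give words with $Z(X,Y)\geq2V+2$, which is impossible. By the Sauer--Shelah lemma~\cite{sauer},
\begin{equation}\label{sauer}
m\leq(2nK+1)^{2V+1}.
\end{equation}

\item \emph{Twins.} Divide the cycle into $k=\lceil2n/\ell\rceil$ windows of at most $\ell$ consecutive sites. At most $kK^\ell$ members of the family are determined by their restriction to some window. Suppose that $m>kK^\ell$. Then there is a member $X$ that has, for each window, a \emph{twin}: another member that agrees with $X$ on that window. In (III) and (IV) we deduce that $V\leq k$.

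\item \emph{Straight arcs.} Realize the step $[\pi_s,\pi_{s+1}]$ of the lexicographic gallery by three motions. First move each point vertically, to a height proportional to its value at $s$. Then move the points horizontally to their positions in $\pi_{s+1}$. Finally move them vertically back to the axis. Points at the same height keep their order. When two points cross, the one coming from the left has the smaller value. So all crossings have the same sign, which is positive for one choice of the sign of the heights.

Extend these motions to isotopies of the plane that move a small disc $U$ around $X$ by translation. The vertical motions are taken to preserve the horizontal coordinate. The horizontal motion is taken to act on a thin strip around each height by an increasing change of that coordinate.

Call an arc \emph{straight} if it is the graph of a function of the horizontal coordinate, joins the leftmost or rightmost point of $U$ to another marked point $Y$, and avoids the remaining marked points. Suppose that $Y_s=X_s$. Then all points between $X$ and $Y$ in $\pi_s$ have this value at $s$ too, so the first motion puts them at one height. A straight arc to $Y$ can then be compressed vertically into the strip at this height, without meeting a marked point. It remains a graph under the other two motions.

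Hence, if $\Phi_i$ is the homeomorphism for window $i$, a straight arc $a_i$ to the twin for that window has a straight image $\Phi_ia_i$, up to isotopy.

\item \emph{Counting turns.} We use the left-to-right order of arcs, as in the theory of the fractional Dehn twist coefficient~\cite{hkm}. Remove from the plane the interior of $U$ and the other marked points. Consider essential arcs from the top point of $\partial U$ to a puncture or to $\infty$, up to isotopy. They are totally ordered by the endpoints of their lifts to the universal cover, for a hyperbolic metric and a fixed lift of the starting point. The maps $\Phi_i$ preserve this order. They commute with the Dehn twist $\tau$ about $\partial U$, whose direction we choose so that $\tau a>a$ for every arc $a$.

Extend each straight arc to the top point along a quarter of $\partial U$. A straight arc never meets the vertical ray going down from $U$. So its lift lies between two consecutive lifts of this ray, which represent arcs $a_*$ and $\tau a_*$. It follows that $\tau^{-1}a'\leq a\leq\tau a'$ for any two straight arcs $a,a'$. Apply this to $\Phi_ia_i$ and $a_{i+1}$, with $a_{k+1}=a_1$. By induction,
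\[
\tau^{-k}a_1\leq\Phi_k\cdots\Phi_1a_1\leq\tau^ka_1 .
\]
The full twist is the rigid rotation of the plane once around $X$. If $U$ is kept from rotating, it acts on our arcs as $\tau^{\pm1}$. Thus $\Phi_k\cdots\Phi_1$ acts as $\tau^{\pm V}$, and $V\leq k$.
\end{enumerate}
By (II) and \eqref{sauer}, either $m\leq kK^\ell$ or $m\leq(2nK+1)^{2k+1}$. With $\ell=\lceil\sqrt{n\log n}\,\rceil$, both alternatives give the result.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{main_result}
Let $f$ be real analytic, with $|f|\leq 1$ and $L=\sup|f'|<\infty$. In discrete or continuous time, and for each fixed $\delta>0$:
\begin{enumerate}[\upshape(a)]
\item if $\alpha L\leq 1$, then $B_\delta(N)=0$;
\item if $\lambda=0$, then $B_\delta(N)=O(1)$;
\item if $f$ is injective, then $B_\delta(N)=O(\sqrt{N\log N})$;
\item in all other cases $B_\delta(N)=\Theta(N)$, provided $\delta$ is small enough.
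\end{enumerate}
\end{theorem}

\begin{proof}
(a) Feed the same word to two copies of the reservoir in different states. Give the first no noise. Give the second the noise in $[-\delta,\delta]$ that brings its source closest to that of the first. Their difference $z$ then has a source bounded by $\max\{|z(t-N)|-\delta,0\}$. Suppose that $|z|\leq\gamma$ from some time on, where $\gamma\geq\delta$. By \eqref{average}, $|z|\leq\gamma-\delta/2$ from a time $N+O(1)$ later on. Starting from $\gamma=4$, we see that the two states are within $\delta$ after a time that does not depend on the word. So the state of any tracked automaton depends only on a bounded number of final letters. The two-state automaton for parity is therefore not tracked.

For the other parts, suppose that $B_\delta(N)\geq3$, and consider the permutation automaton with $q=2^{B_\delta(N)}$ states.

(b) If $\lambda=0$, then words of length divisible by $N$ act on each coordinate of $\Lambda^N$ separately. So $\Gamma$ permutes each coordinate projection of $\Omega$, and at least one of these actions is nontrivial. By Fact~\ref{group}, $q\leq K$.

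(c) An injective $f$ is monotone. Apply Lemmas~\ref{twist} and~\ref{size}, with $n=k_0N$.

(d) Fact~\ref{linear} gives the lower bound. Fact~\ref{rounding} gives $q\leq K^{k_0N}$, which is the upper bound.
\end{proof}

\begin{remark}
Parts (a)--(c) do not use analyticity; they hold for bounded $L$-Lipschitz $f$. In the setting recommended in~\cite{dimarco}, where $\lambda=0$ and $f$ is injective, one even has $B_\delta(N)=0$ at every gain. Indeed, without noise the word $10\cdots0$ of length $2N$ acts on each coordinate of the state by an increasing map. The states reached by repeating this word therefore converge, while the parity keeps changing.
\end{remark}

We do not know whether the exponent $1/2$ in (c) is sharp. By Lemma~\ref{twist}, a positive answer to the following question would improve the bound to $O(\log N)$.

\begin{question}
For a fixed alphabet $\Lambda$, is a family of cyclic words of length $n$ whose braid is a power of the full twist always of size polynomial in $n$?
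\end{question}

\end{document}
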